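# Iterative conditional replacement for incompatible non-full conditionals: convergence or universality

Claude

*Autonomous unpublished manuscript*

**Abstract** The pseudo-Gibbs sampler replaces one full conditional after another, and it converges to a cycle of joint distributions whether or not the conditionals are compatible. The same Kullback–Leibler projection is defined for conditionals that involve only some of the variables. For strictly positive discrete conditionals, we determine in three settings exactly when convergence regardless of compatibility survives. Two alternating conditionals always converge if and only if their index sets are triangular, interlocking or nested. A network with one regression per variable always converges from the uniform start, under all periodic schedules with repeated visits allowed, if and only if the regressions on each directed cycle involve the same variables. When a single predictor is deleted from a fully conditional model, a scan always converges if and only if that predictor and its response are circularly adjacent. In every remaining case the algorithm is universal. With enough categories and suitable conditionals (and, for networks, a suitable schedule), a marginal of the iterates follows any prescribed compactly supported Lipschitz flow forever, with arbitrarily small error per unit time.

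**Keywords** Dependence network · EM algorithm · Incompatibility · Iterative proportional fitting · Kullback–Leibler projection · Scan order

## 1 Introduction

Knowledge about a multivariate distribution often arrives as a list of conditional models. Models that were fitted separately are seldom compatible, and they seldom use the same variables. Heckerman et al. (2000) deal with incompatibility by running a Gibbs sampler anyway. Kuo and Wang (2019) explain the outcome for full conditionals. Each step overwrites one conditional of the current joint distribution, and this replacement is a Kullback–Leibler projection, which they call the $I^*$-projection. The projections converge to a cycle for every scan order. Muré (2019) and Takabatake and Akaho (2026) study such stationary distributions further.

The $I^*$-projection is equally well defined for a non-full conditional $f_{a|b}$. It multiplies the current pdf $g$ by $f_{a|b}/g_{a|b}$. This update is known as conditional iterative proportional fitting, and it has been studied for compatible specifications (Bock 1989; Cramer 2000; Peng and Ding 2005). It contains three classical algorithms. The pair $f_{1|2},f_{2|1}$ gives the Gibbs sampler, the pair $f_1,f_2$ gives iterative proportional fitting, and the pair $f_{1|2},f_1$ gives the EM algorithm for mixing weights.

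The update differs from drawing $x_a$ from $f_{a|b}$. A draw imposes a conditional independence that the model never asserted, so the resulting sampler can miss even a compatible specification. Replacement solves every specification that has a positive solution (Lemma 1).

There are good reasons to expect replacement to tolerate incompatibility as well. The EM algorithm converges when no mixture fits the data (Csiszár and Tusnády 1984; Vardi et al. 1985). Fitting two infeasible margins gives a limit cycle (Gietl and Reffel 2013; Baradat and Ventre 2024). So do cyclic Euclidean projections onto compact convex sets (Gubin et al. 1967). Kuo and Wang (2023) obtain convergence for non-full conditionals when each conditioning set is covered by the preceding conditional, by following marginal pdfs that evolve linearly.

This paper finds the exact limits of that tolerance in three settings, and answers three questions.

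1. *Which pairs of conditionals can be alternated safely?* Exactly three kinds, and they are hybrids of the three classical algorithms (Theorem 1). Every other pair can imitate an arbitrary flow (Theorem 2). Convergence fails already on a $2\times3\times3$ table (Example 1).
2. *Does the theorem of Kuo and Wang (2019) survive the deletion of one predictor?* This is decided by the circular order of the scan (Theorem 3).
3. *Which dependence networks are safe, from the uniform start, under every periodic schedule?* Exactly those made of fully conditional blocks arranged acyclically (Theorem 4).

Our universality statements are in the spirit of Smale (1976) on competing species and Andrade et al. (2021) on learning in games, but do not use those results.

## 2 The convergent pairs of conditionals

Let $x=(x_1,\ldots,x_d)$ range over a finite product set. A *type* $(a|b)$ consists of disjoint subsets $a\ne\emptyset$ and $b$ of $\{1,\ldots,d\}$. Its *scope* is $c=a\cup b$, and $-c$ denotes the complement. All model conditionals and starting pdfs are strictly positive. The *replacement* by $f=f_{a|b}$ is
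$$gT=g\,\frac{f}{g_{a|b}}=g_b\,f\,g_{-c|c}.\tag{1}$$
When $-c$ is empty, this is a Gibbs step and is linear in $g$.

Write $I(g;\tau)=\sum g\log(g/\tau)$. By the chain rule, $gT$ is the unique minimizer of $I(g;\tau)$ subject to $\tau_{a|b}=f$. Thus (1) is the $I^*$-projection.

A *schedule* is a finite list of the model conditionals in which each occurs at least once. It is a *scan* if each occurs exactly once. Repeating a schedule of length $p$ produces pdfs $g^{[0]},g^{[1]},\ldots$. We say that the replacement *converges* if $g^{[kp+r]}$ has a limit as $k\to\infty$ for every $r$.

The compatible case is known. We include the argument, which goes back to Csiszár (1975).

**Lemma 1** *If some positive pdf has all the model conditionals, then for every schedule and start, $g^{[t]}$ tends to a pdf that has them all.*

*Proof* For such a pdf $\tau$,
$$I(\tau;g)-I(\tau;gT)=\sum_{x_b}\tau_b(x_b)\,I\big(f(\cdot|x_b);g_{a|b}(\cdot|x_b)\big)\ge0 .$$
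Hence the iterates stay in a compact set of positive pdfs. The decrements tend to zero, so the multipliers $f/g_{a|b}$ tend to one. Every limit point therefore has all the conditionals and may serve as $\tau$. For this choice, $I(\tau;g^{[t]})$ decreases to zero. □

Now consider two conditionals $f$ and $f'$, with types $(a|b)$ and $(a'|b')$, scopes $c$ and $c'$, and replacements $T$ and $T'$. We call the pair of types

- *triangular* if $a\cap c'=\emptyset$ or $a'\cap c=\emptyset$;
- *interlocking* if $b\subseteq c'$ and $b'\subseteq c$;
- *nested* if $b'\subseteq b$ or $b\subseteq b'$.

**Theorem 1** *For a triangular, interlocking or nested pair, alternating replacement converges for all positive conditionals and all positive starts.*

*Proof* 1. Suppose $a\cap c'=\emptyset$. The pdf proportional to $ff'$ has both conditionals, so Lemma 1 applies. The other triangular case is symmetric.

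2. For an interlocking pair, put $s=c\cap c'$, which contains $b\cup b'$. By (1),
$$(gT)_s=g_b\,f_{s\setminus b|b},\qquad (gT)_{-s|s}=g_{-s|s}\,\frac{f_{c\setminus s|s}}{g_{c\setminus s|s}},$$
and similarly for $T'$. A factor with an empty response set equals one.

Thus $g_{-s|s}$ evolves as under the triangular pair $(c\setminus s\,|\,s)$, $(c'\setminus s\,|\,s)$, and it converges. The marginal $g_s$ undergoes Gibbs steps on the blocks $s\setminus b$ and $s\setminus b'$. For each value of $x_{b\cap b'}$, the product of these two steps is a positive stochastic matrix. So $g_s$ converges along even times and along odd times.

3. Suppose $b'\subseteq b$, and put $e=b\cap c'$. The marginal $g_e$ is constant after the first use of $T'$, and both steps act separately on each $g(\cdot|x_e)$. Conditioning on $x_e$, we may assume that $b'=\emptyset$ and $b\cap c'=\emptyset$. Then $f'$ is a pdf of $x_{c'}$.

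Write $u=x_{a\cap c'}$ and $v=x_b$. Let $f(u|v)$ and $f'(u)$ be the corresponding marginals of $f$ and $f'$. Choose a pdf $q^*$ that maximizes
$$\sum_u f'(u)\log\sum_v q(v)f(u|v),$$
and define
$$\lambda(u)=\frac{f'(u)}{\sum_v q^*(v)f(u|v)},\qquad \Lambda(v)=\sum_u f(u|v)\lambda(u).$$
The first-order conditions give $\Lambda\le1$, with equality on the support of $q^*$.

Let $\mathcal L$ be the set of pdfs $\tau$, not necessarily positive, with $\tau_{c'}=f'$ and $\tau_c=\tau_b f\lambda$. The pdfs $q^*f\lambda$ on $c$ and $f'$ on $c'$ have the same $u$-marginal. They therefore have a common extension, and it belongs to $\mathcal L$.

Let $g^{k}$ be the iterate after the $k$th use of $T'$. Put $\tilde g^{k}=(g^{k}T)\lambda$, whose total mass is $M_k=\sum_v g^{k}_b(v)\Lambda(v)\le1$. Since $\lambda$ depends only on $x_{c'}$,
$$g^{k+1}=\tilde g^{k}f'/\tilde g^{k}_{c'} .$$
For $\tau\in\mathcal L$, it follows that
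$$I(\tau;g^{k})-I(\tau;g^{k+1})=\sum_v\tau_b(v)\,I\big(\tau_{a|b}(\cdot|v);g^{k}_{a|b}(\cdot|v)\big)+I\big(f';\tilde g^{k}_{c'}/M_k\big)-\log M_k .$$
All three terms are nonnegative, so all three tend to zero. Hence $M_k\to1$ and $g^{k+1}-\tilde g^{k}\to0$. Moreover, $\tilde g^{k}_c=g^{k}_bf\lambda$, and $M_k\to1$ gives $\tilde g^{k}_b-g^{k}_b\to0$.

Every limit point of $g^{k}$ therefore lies in $\mathcal L$. Taking one as $\tau$, we see that $I(\tau;g^{k})$ decreases to zero. Thus $g^{k}\to\tau$ and $g^{k}T\to\tau/\lambda$. □

Part 3 extends the argument of Csiszár and Tusnády (1984) to a hybrid of EM and proportional fitting. In all three cases the two limits share their $b$-marginal and their $b'$-marginal, because $T$ preserves the first and $T'$ the second.

## 3 The universal pairs of conditionals

Let $\Delta$ be the set of pdfs on $\{1,\ldots,m\}$, and let $\|\cdot\|$ be the $\ell^1$ norm. For a Lipschitz map $F:\Delta\to\Delta$, let $\phi$ be the time-one map of the flow
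$$\dot z=F(z)-z.\tag{2}$$
Every compactly supported Lipschitz vector field on $\mathbb R^{m-1}$ takes this form once space is rescaled so that its support lies in a small ball around the center of $\Delta$.

**Definition** A list of types is *universal* if, for every $m\ge2$, $F$, $z\in\Delta$ and $\varepsilon>0$, one can choose

- finite supports, positive conditionals and a schedule;
- times $t_j=t_0+jL$, where $L$ is a multiple of the schedule length;
- disjoint events $E_1,\ldots,E_m$ concerning a single variable, with union $E$,

so that the following holds from the uniform start. For all $j\ge0$ we have $g^{[t_j]}(E)\ge1/3$, and the vectors $Z_j=\big(g^{[t_j]}(E_k|E)\big)_{k\le m}$ satisfy
$$\|Z_0-z\|\le\varepsilon,\qquad \|Z_{j+1}-\phi(Z_j)\|\le\varepsilon .\tag{3}$$
If the schedule is prescribed in advance, we say *universal under that schedule*.

Universality rules out a convergence theorem. Take a planar field with $\dot\rho=1-\rho$ and $\dot\vartheta=1$ in polar coordinates on the annulus $1/2\le\rho\le3/2$, and start on the unit circle. For small $\varepsilon$, the points $Z_j$ stay near the circle and turn by about one radian at each step. So the replacement does not converge.

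We shall often use only a few of the variables. We then take the conditionals to be uniform in all other response variables and independent of all other predictors. From the uniform start, the other variables remain uniform and independent, so they can be ignored.

All our constructions realize one nonlinear map. Take a finite set of *rows*, each consisting of $m$ *sites*. A *port* is a set of sites that is either a singleton or a whole row. Write $\mathcal V$ for the set of sites and $\mathcal P$ for the set of ports. A *routing* is a stochastic matrix $A$ from $\mathcal V$ to $\mathcal P$ with $A(v,i)=0$ whenever $i$ lies in the row of $v$. For a positive pdf $q$ on $\mathcal V$, put
$$\Phi q(v)=\sum_{i\ni v}(qA)(i)\,\frac{q(v)}{q(i)},\qquad q(i)=\sum_{u\in i}q(u).\tag{4}$$
Mass sent to a singleton lands there. Mass sent to a row is divided in the proportions that the row already holds. If many rows hold the proportions $z$, mass passing through $n$ of them is sorted like a sample of size $n$ from $z$. This will evaluate the Bernstein polynomial
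$$B(z)=\sum_{\omega\in\{1,\ldots,m\}^n}z_{\omega_1}\cdots z_{\omega_n}F(\bar\omega),$$
where $\bar\omega$ is the vector of letter frequencies of the word $\omega$. As $n\to\infty$, $B\to F$ uniformly.

Fix $n$ and a large integer $N$, and put $h=1/N$. There is one *switch row* for each word $\omega$ of length $0,\ldots,n-1$, with sites $(\omega,1),\ldots,(\omega,m)$. Let $M$ be the number of switch rows. For each color $k\le m$ there are at least two *store rows*, arranged in a circle. Define a routing $A_0$ as follows.

- A store site of color $k$ sends the fraction $h$ to the row port of the empty word, and $h^{3/2}$ to each singleton $\{(\omega,k)\}$. It spreads the remaining $1-h-Mh^{3/2}$ evenly over the singletons of the next store row of its color.
- A site $(\omega,k)$ with $|\omega|<n-1$ sends everything to the row port $\omega k$.
- A site $(\omega,k)$ with $|\omega|=n-1$ spreads, for each $l$, the fraction $F_l(\overline{\omega k})$ evenly over the singletons of one store row of color $l$.

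Let $\sigma(q)$ be the total mass of the switch rows. Give these rows color 1, and let $Z(q)\in\Delta$ list the masses of the colors. Choose the numbers of store rows so that the uniform pdf has $\sigma\le h$ and $\|Z-z\|\le\varepsilon/2$.

The routing $A$ follows $A_0$ with probability $1-h^3$. Otherwise it picks a uniform singleton outside the sender's row. Let $\Phi$ and $\Phi_0$ be the maps (4) for $A$ and $A_0$, so that $\|\Phi q-\Phi_0q\|\le2h^3$. Put $\gamma=h^3/|\mathcal V|$, $\delta=\gamma^2/(8m)$ and
$$\mathcal K=\Big\{q:\ q(v)\ge\frac{\gamma^2}{16m^2}\text{ for all sites }v,\quad 1-q(R)\ge\frac{\gamma}{4m}\text{ for all rows }R\Big\}.$$
The uniform pdf is interior to $\mathcal K$. Each site sends at least $\gamma$ to every singleton outside its row. Hence, for $q\in\mathcal K$, we have $\Phi q(v)\ge\gamma^2/(4m)=2\delta$ and $1-\Phi q(R)\ge\gamma$. Consequently,
$$\text{if }q\in\mathcal K,\text{ then every pdf }q'\ge\Phi q/(2m)\text{ is interior to }\mathcal K.\tag{5}$$

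**Lemma 2** *Let $n$, and then $N$, be sufficiently large. Let $q_0,\ldots,q_N$ be pdfs with $q_0\in\mathcal K$, $\sigma(q_0)\le\sqrt h$ and $\|q_{t+1}-\Phi q_t\|\le\delta$. Then $q_{t+1}\ge\Phi q_t/2$, every $q_t$ lies in $\mathcal K$, and*
$$\sigma(q_N)\le2nh,\qquad\|Z(q_N)-\phi(Z(q_0))\|\le\varepsilon/2 .$$

*Proof* The first two claims follow by induction from $\Phi q\ge2\delta$ and (5). We also have $\|q_{t+1}-\Phi_0q_t\|\le3h^3$. The constants in $O(\cdot)$ below depend only on $m$, $n$ and $F$.

Put $\zeta_t=Z(q_t)$, and let $y_t$ list the masses of the store rows by color. Then $\|\zeta_t-y_t\|=\sigma(q_t)$.

1. At time $t+1$, the empty word has mass at most $h+O(h^{3/2})$. The words of length $l\ge1$ have the mass that the words of length $l-1$ had at time $t$, up to $O(h^{3/2})$. Hence $\sigma(q_t)=O(\sqrt h)$ for all $t$, and $\sigma(q_t)\le2nh$ for $t\ge n$. The increments of $y_t$ and $\zeta_t$ are therefore $O(\sqrt h)$ for $t<n$ and $O(h)$ afterwards.

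2. Fix a switch row and $t\ge n$. Let $s_t\in\Delta$ be the proportions in that row, and let $\mu_t\le2nh$ be the mass that $A_0$ sends to its row port. The restriction of $q_{t+1}$ to the row is $\mu_ts_t+h^{3/2}\zeta_t+O(h^{5/2})$. Normalizing gives
$$s_{t+1}=(1-\alpha_t)s_t+\alpha_t\zeta_t+O(h),\qquad \alpha_t=\frac{h^{3/2}}{\mu_t+h^{3/2}}\ge\frac{\sqrt h}{2n+1}.$$
So $\|s_{t+1}-\zeta_{t+1}\|\le(1-\alpha_t)\|s_t-\zeta_t\|+O(h)$. It follows that $s_t=\zeta_t+O(\sqrt h)$ for $t\ge h^{-2/3}$.

3. At those times the empty word has mass $h+O(h^{3/2})$. The row $\omega k$ has mass $q_t(\omega,k)+O(h^{3/2})$ at time $t+1$. Induction on $l=|\omega|$ gives, for $t\ge h^{-2/3}+l$,
$$q_t(\omega,k)=h\,\zeta_t(\omega_1)\cdots\zeta_t(\omega_l)\,\zeta_t(k)+O(h^{3/2}).$$
Hence, for $t\ge h^{-2/3}+n$,
$$y_{t+1}=y_t+h\{B(\zeta_t)-\zeta_t\}+O(h^{3/2}).$$

4. The earlier increments add up to $O(h^{1/3})$. Summation gives, for all $t\le N$,
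$$\Big\|\zeta_t-\zeta_0-h\sum_{r<t}\{F(\zeta_r)-\zeta_r\}\Big\|\le\sup\|B-F\|+O(h^{1/3}).$$
The solution of (2), sampled at multiples of $h$, satisfies the same relation with error $O(h)$. By the discrete Gronwall inequality,
$$\|\zeta_N-\phi(\zeta_0)\|\le e^{1+\mathrm{Lip}\,F}\big\{\sup\|B-F\|+O(h^{1/3})\big\}.$$
Choose $n$ first and $N$ second. □

Since $2nh\le\sqrt h$ for large $N$, Lemma 2 applies to consecutive blocks of $N$ steps. To obtain (3), it therefore suffices to produce a sequence $q_t$ that starts at the uniform pdf and satisfies $\|q_{t+1}-\Phi q_t\|\le\delta$ whenever $q_t\in\mathcal K$.

Each site lies in exactly two ports, so $W(v,i)=\frac12\mathbf 1\{v\in i\}$ is a stochastic matrix. Let $J$ be the identity matrix on $\mathcal V$. For a stochastic matrix $H$, let $H_\eta$ be its mixture with the uniform matrix, with weight $\eta$ on the latter. The network is now fixed, and $o(1)$ refers to $\eta\to0$. Uniformly on $\mathcal K$,
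$$\frac{q(v)W_\eta(v,i)}{\sum_uq(u)W_\eta(u,i)}=\frac{q(v)\mathbf 1\{v\in i\}}{q(i)}+o(1).\tag{6}$$
The same holds when $u$ and $v$ are restricted to the row containing $i$.

**Lemma 3** *The following pairs are universal under alternation, whichever conditional comes first:*
$$\text{(I) } f_{1|23},\ f'_{2|1};\qquad\text{(II) } f_{12|3},\ f'_{1|2};\qquad\text{(III) } f_{1|2},\ f'_{1|3}.$$

*Proof* (I) Let $x_1$ be a port, $x_2$ a row and $x_3$ a position in the row, so that $v=(x_2,x_3)$ is a site. Put
$$f(i|v)=(1-\eta)A(v,i)+\eta W_\eta(v,i).$$
Let $f'(\cdot|i)$ choose the row containing $i$ with probability $1-\eta$, and a uniform row otherwise.

Write $q=g_{23}$. After $T$ the pdf is $qf$, with $x_1$-marginal $qA+o(1)$. The step $T'$ moves almost all the mass of $i$ to the row containing $i$, and divides it according to $g_{3|12}$. In that row $A(\cdot,i)$ vanishes, so the proportions are given by (6). The new site marginal is $\Phi q+o(1)$.

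An initial $T'$ leaves $q$ uniform, because all rows contain equally many ports.

(II) Let $x_3$ be a site, $x_2$ a port and $x_1\in\{0,1\}$. Put
$$f(0,i|v)=(1-\eta)A_\eta(v,i),\qquad f(1,i|v)=\eta W_\eta(v,i),\qquad f'(1|i)=1-\eta .$$
Write $q=g_3$. After $T$, the $x_2$-marginal is $qA+o(1)$, and $g_{3|12}(\cdot|1,i)$ is given by (6). After $T'$, the site marginal is $\Phi q+o(1)$. An initial $T'$ leaves $q$ uniform.

(III) Let $x_2$ and $x_3$ be sites, and let $x_1$ range over the disjoint union of $\mathcal P$ and $\mathcal V$. For a port $i$ and sites $v,w$, put
$$\begin{aligned}f(i|v)&=(1-\eta)A_\eta(v,i),& f(w|v)&=\eta J_\eta(v,w),\\ f'(i|v)&=\eta W_\eta(v,i),& f'(w|v)&=(1-\eta)J_\eta(v,w).\end{aligned}$$
Every multiplier is a function of $(x_1,x_2)$ or of $(x_1,x_3)$. From the uniform start, $x_2$ and $x_3$ thus remain independent given $x_1$. By (1), $T$ preserves $g_{3|1}$ and $T'$ preserves $g_{2|1}$.

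Suppose that, just after a step $T'$, we have $g_3=q\in\mathcal K$ and $g_2=q+o(1)$. Then $g_{3|1}(\cdot|i)$ is given by (6). The next $T$ makes the $x_1$-marginal $qA+o(1)$, and hence makes the $x_3$-marginal $q'=\Phi q+o(1)$. It also makes $g_{2|1}(w|w)=1-o(1)$ for each site $w$. The next $T'$ keeps $g_3=q'$ and gives $g_2=q'+o(1)$.

The last error requires only a fixed lower bound on the previous $g_2$, so errors do not accumulate. After the first $T'$ the supposition holds with $q$ uniform, whichever step came first.

In each case, take $\eta$ small and let $E_k$ be the event that the site has color $k$. This event concerns $x_2$ in (I) and $x_3$ in (II) and (III). □

Only uniform closeness on a compact set was used. For these three pairs, (3) therefore holds on an open set of conditionals.

**Theorem 2** *A pair of types that is not triangular, interlocking or nested is universal under alternation. Hence alternating replacement converges for all finite supports and positive conditionals if and only if the pair is of one of those three kinds.*

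*Proof* The pair is not interlocking, so by symmetry we may pick a variable in $b\setminus c'$.

Suppose $a\cap a'=\emptyset$. The pair is not triangular, so $a\cap b'$ and $b\cap a'$ are both nonempty. One variable from each, together with the first, gives (I).

Otherwise pick a variable in $a\cap a'$. The pair is not nested, so there is a further variable in $b'\setminus b$. If it lies in $a$, we obtain (II). If not, it lies outside $c$, and we obtain (III).

Lemma 3 and Theorem 1 complete the proof. □

Universality needs many categories, but failure of convergence does not. The next example imitates an unstable rock–paper–scissors game (see Hofbauer and Sigmund 1998).

**Example 1** In (II), let $x_1\in\{0,1\}$ and $x_2,x_3\in\mathbb Z_3$. Let $G$ be the circulant matrix with $(G_{kk},G_{k,k+1},G_{k,k+2})=(1,2,-3)$. For small $\theta>0$, put
$$f(1,j|k)=\tfrac{\theta}{3}(1+\theta G_{kj}),\qquad f(0,j|k)=(1-\theta)\big\{(1-\theta)\mathbf 1\{j=k\}+\tfrac\theta3\big\},\qquad f'(0|j)=\theta^3 .$$
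Apply $T$ first. We claim that the replacement fails to converge from *every* positive start whose $x_3$-marginal is not uniform.

One round multiplies $q_k=g_3(k)$ by a continuous factor
$$1+\theta(\pi_k-\bar\pi)+O(\theta^2),\qquad \pi_k=q_{k+1}-4q_{k+2},\quad\bar\pi=\sum_k q_k\pi_k .$$
The error is uniform on the simplex, and it is $O(\theta^2)$ in $C^1$ near the center. At a limit of the iteration no factor can exceed one, so $\pi_k\le\bar\pi+O(\theta)$ for all $k$.

The exact inequalities $\pi_k\le\bar\pi$ make $\pi_k$ maximal on the support of $q$. This excludes $q_{k+2}=0<q_{k+1}$, which would give $\pi_{k+1}\le0<\pi_k$. So all $\pi_k$ are equal, and $q$ is the center. By compactness, any limit lies in a prescribed small ball around the center once $\theta$ is small.

The center is fixed by symmetry, and the derivative there is $\mathrm{Id}+\theta G/3+O(\theta^2)$. We have $v^{\top}Gv=\frac32v^{\top}v$ when $\sum v_k=0$. So, in the ball, each round multiplies the Euclidean distance from the center by at least $1+\theta/4$. A convergent orbit must therefore hit the center. Steps have length $O(\theta)$, so any preimage of the center lies in the ball and is the center itself. This proves the claim.

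## 4 The $d$-dimensional dependence networks

A dependence network has one conditional $f_j=f_{j|b_j}$ for each variable, with scope $c_j=b_j\cup\{j\}$. We call its replacement *step* $j$. When every scope is $\{1,\ldots,d\}$, every scan converges (Kuo and Wang 2019, Theorem 3). We first make the smallest possible change to that model.

**Theorem 3** *Let all conditionals be full, except that $x_3$ is deleted from the predictors of $x_2$. If 2 and 3 are circularly adjacent in a scan, the replacement converges for all positive conditionals and starts. Under every other scan, this list of types is universal.*

*Proof* In either order, consecutive steps 2 and 3 send $g$ to $g_{-\{2,3\}}f_2f_3$, which is a block Gibbs step. In the adjacent case, a suitable rotation of the scan therefore acts as a positive stochastic matrix. Its iterates converge to a positive pdf, and the intermediate pdfs converge by continuity.

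Otherwise, name two other variables so that $2,4,3,1$ occur in this circular order, and ignore the rest. Let $x_1$ range over the disjoint union of $\mathcal V$ and $\mathcal P$. Let $x_2\in\{0,1\}$, $x_3\in\mathcal V$ and $x_4\in\mathcal V\cup\{*\}$. Three of the conditionals are described by the following table.

| Conditional | $x_1$ is a site | $x_1$ is a port |
|---|---|---|
| $f_2$ | $x_2=1$ with probability $\eta$ | $x_2=1$ with probability $1-\eta$ |
| $f_4$ | $x_4=*$ | $x_4=x_3$ |
| $f_3$ | $x_3=x_1$ | $x_3$ is uniform |

The conditional $f_1$ sets $x_1=x_4$ if $x_4$ is a site. If $x_4=*$, it draws a port from $A(x_3,\cdot)$ when $x_2=0$, and from $W(x_3,\cdot)$ when $x_2=1$.

To make $f_4$, $f_3$ and $f_1$ positive, mix each with a fixed positive pdf, with weight $\eta^2$ on the latter. For $x_4$ and $x_1$, let that pdf give mass $1/(2|\mathcal V|)$ to each site.

Count rounds from the first step 2. At the beginning of round $t\ge0$, let $w_t$ be the probability that $x_1$ is a site, and let $q_t$ be its conditional pdf on $\mathcal V$. Step 2 preserves $g_1$, and the other steps are Gibbs steps. Hence
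$$w_{t+1}-\tfrac12=-(1-\eta^2)^2\big(w_t-\tfrac12\big).$$
At the beginning of round 0 there are two possibilities. If $x_1$ has not been updated, it is uniform and $w_0=m/(2m+1)$. Otherwise it was updated from an $x_4$ that is a site with probability at least $1/2$ and is then uniform. In both cases $q_0$ is uniform, and $w_t\ge2/5$ for all even $t$.

Let $t$ be even and $q_t\in\mathcal K$. At the end of round $t$, for each port $i$,
$$\begin{aligned}g(i,0,v,*)&=w_t(1-\eta)\,q_t(v)A(v,i)+O(\eta^2),\\ g(i,1,v,*)&=w_t\,\eta\,q_t(v)W(v,i)+O(\eta^2).\end{aligned}$$
The event that $x_1$ is a port and $x_4\ne*$ has probability $O(\eta^2)$. As in (II), the next step 2 gives
$$g(x_1\in\mathcal P,\ x_3=v)=w_t\,\Phi q_t(v)+o(1).$$
Steps 4 and 1 copy this value of $x_3$ into $x_1$. Thus $q_{t+2}=\Phi q_t+o(1)$ uniformly. Apply Lemma 2, with $E_k$ the event that $x_1$ is a site of color $k$. □

For a general network, draw an arrow $i\to j$ when $i\in b_j$. Call the network *block recursive* if the scopes $c_j$ are equal along every directed cycle. Fully conditional models and acyclic networks are the two extreme examples.

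**Theorem 4** *From the uniform start, a block recursive network converges for all positive conditionals and all schedules. Every other network is universal, with a schedule that may visit variables repeatedly.*

*Proof* 1. Let the network be block recursive, and list its strongly connected components $C_1,\ldots,C_r$ in a topological order. The members of $C_s$ have a common scope $C_s\cup P_s$, where $P_s$ lies in earlier components.

The uniform pdf has the form $\prod_s g^{(s)}(x_{C_s}|x_{P_s})$. For such a pdf and $j\in C_s$, the conditional $g_{j|b_j}$ is the full conditional of $x_j$ under $g^{(s)}$. So step $j$ applies a Gibbs step to $g^{(s)}(\cdot|x_{P_s})$ and leaves the other factors unchanged. One period acts on each $g^{(s)}(\cdot|x_{P_s})$ as a positive stochastic matrix, which proves convergence.

2. For any other network, take a shortest directed cycle with unequal scopes, and let $\ell$ be its length. We claim that there is no further arrow among its vertices.

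Suppose $i\to j$ is one. The path from $j$ to $i$ and this arrow form a shorter cycle, whose scopes are equal. Let $k\ne i$ be the predecessor of $j$ on the original cycle. Then $k\in c_j=c_i$, so $k\to i$ is an arrow. The path from $i$ to $k$ and this arrow form a second shorter cycle, whose scopes are also equal. The two cycles share $i$ and cover the original vertices, which is a contradiction.

3. Let $\ell=2$. After renaming, the variables 1 and 2 predict each other and $3\in b_1\setminus c_2$. Ignore all other variables, and put $e=b_3\cap\{1,2\}$. Take $f_1$ and $f_2$ from (I), with $\eta\le h$, and let $f_3$ be uniform. The schedule consists of $N$ repetitions of $(1,2)$, followed by $(1,3)$.

Suppose a period begins with a site marginal $q_0\in\mathcal K$ such that $\sigma(q_0)\le\sqrt h$. Lemma 2 applies to the $N$ repetitions, and the pdf just before step 3 is $g=q_Nf_1$.

Both $\Phi_0q_{N-1}(v)$ and $A(v,\cdot)$ are constant along each store row, and $\sigma(q_N)\le2nh$. Thus $g$ is within $O(h)$ of a function of $(x_1,x_2)$ alone, with a constant that depends only on $n$. The result $g'$ of step 3 therefore satisfies
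$$\|g'-g\|=\|g_e/m-g_{e\cup\{3\}}\|\le\|g_{12}/m-g\|=O(h),\qquad g'\ge g/m .$$
Its site marginal $q'$ is at least $\Phi q_{N-1}/(2m)$, so it is interior to $\mathcal K$ by (5). If $N$ was chosen large enough, then
$$\sigma(q')<\sqrt h,\qquad\|Z(q')-\phi(Z(q_0))\|\le3\varepsilon/4 .\tag{7}$$
The next period begins with step 1, whose result depends only on $q'$. Induction gives (3).

4. Let $\ell\ge3$. Write the cycle as $1\to2\to\cdots\to\ell\to1$, and ignore the other variables. Let $x_1$ be a port, $x_2$ a row, and $x_3,\ldots,x_\ell$ sites. Take $f_1(x_1|x_\ell)$ and $f_2(x_2|x_1)$ as in part 3. Let $f_3$ choose a uniform site of the row $x_2$, and let $f_j$ copy $x_{j-1}$ for $j\ge4$. Mix $f_3,\ldots,f_\ell$ with the uniform pdf, with weight $\xi$ on the latter.

The schedule is $(3,\ldots,\ell)$, then $N$ repetitions of $(1,2)$, then 1. Observe the pdf after each step $\ell$, and let $\Psi_\xi$ map one observation to the next.

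Let $S$ be the set on which $x_3=\cdots=x_\ell$ and $x_3$ lies in the row $x_2$. It is a copy of $\mathcal P\times\mathcal V$. Take $\xi=0$ and a pdf with support $S$, and read $0/0$ as $0$. Steps 1, 2 and 3 are then those of part 3 with $e=\{2\}$, and the other steps do nothing.

Let $\mathcal H$ be the compact set of pdfs on $S$ with all entries at least $\beta$ whose site marginal lies in $\mathcal K$ and has $\sigma\le\sqrt h$. The entries of $\Psi_0g$ are at least $(\min q_N)(\min f_1)/m$, which has a positive lower bound independent of $\beta$. For small $\beta$, part 3 therefore shows that $\Psi_0$ maps $\mathcal H$ into its interior, relative to the pdfs on $S$.

Now let $\xi\to0$ with everything else fixed. Consider positive pdfs $g$ such that
$$g(\cdot|S)\in\mathcal H,\qquad g(S^c)\le\sqrt\xi.\tag{8}$$
The multiplier at step $j$ depends only on the pair $(x_{j-1},x_j)$, where $x_0=x_\ell$. If that pair of values occurs in $S$, its probability is bounded below. Its multiplier is then bounded, and tends to the multiplier for $\xi=0$. If the pair does not occur in $S$, then $j\ge3$, and its probability after the step is at most $\xi$. Induction over the finitely many steps of a period gives, uniformly in $g$,
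$$\|\Psi_\xi g-\Psi_0\,g(\cdot|S)\|\to0 .$$
Every point outside $S$ has a pair of the second kind at one of the final steps $3,\ldots,\ell$. Hence $(\Psi_\xi g)(S^c)=O(\xi)$.

For small $\xi$, condition (8) thus passes from each observation to the next. It holds at the first observation, which is within $O(\xi)$ of the uniform pdf on $S$. Finally, (7) gives (3), with $E_k$ the event that the row $x_2$ has color $k$. □

**Example 2** The network $f_{1|2},f_{2|1},f_{3|14},f_{4|13}$ is block recursive. Its limits are products of a pseudo-Gibbs distribution of $(x_1,x_2)$ and a pseudo-Gibbs distribution of $(x_3,x_4)$ given $x_1$. Changing $f_{4|13}$ to $f_{4|3}$ makes the network universal. The network $f_{1|2},f_{2|13},f_{3|2}$ of nearest-neighbor regressions on a path is also universal.

## 5 Conclusions

Being an $I^*$-projection does not by itself make a replacement algorithm converge. For two conditionals, the Gibbs sampler, proportional fitting, EM and their hybrids in Theorem 1 are the only patterns that tolerate arbitrary incompatibility. In each of our three settings there is no intermediate case: a pattern either always converges or can imitate every flow of the form (2).

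The mechanism is visible in (1). A non-full replacement can move a large mass into a rare cell, and it then divides that mass in the proportions found there. Another conditional can load those proportions with information about the current iterate. Compatibility makes the multipliers tend to one. Under incompatibility the transfer can continue indefinitely.

The results concern the replacement (1). A sampler that treats each regression as a full conditional is a Markov chain and still converges, although its limits need not have the specified conditionals. Two classifications remain open: three or more conditionals of arbitrary types, and general networks under scans without repeated visits.

## References

Andrade, G. P., Frongillo, R., Piliouras, G. (2021). Learning in matrix games can be arbitrarily complex. In *Proceedings of the 34th Conference on Learning Theory*.

Baradat, A., Ventre, E. (2024). Convergence of the Sinkhorn algorithm when the Schrödinger problem has no solution. arXiv:2207.02977.

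Bock, H. H. (1989). A conditional iterative proportional fitting (CIPF) algorithm with applications in the statistical analysis of discrete spatial data. *Bulletin of the International Statistical Institute, Contributed Papers of the 47th Session*, *1*, 141–142.

Cramer, E. (2000). Probability measures with given marginals and conditionals: *I*-projections and conditional iterative proportional fitting. *Statistics and Decisions*, *18*, 311–329.

Csiszár, I. (1975). *I*-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, *3*, 146–158.

Csiszár, I., Tusnády, G. (1984). Information geometry and alternating minimization procedures. *Statistics and Decisions, Supplement Issue 1*, 205–237.

Gietl, C., Reffel, F. P. (2013). Accumulation points of the iterative proportional fitting procedure. *Metrika*, *76*, 783–798.

Gubin, L. G., Polyak, B. T., Raik, E. V. (1967). The method of projections for finding the common point of convex sets. *USSR Computational Mathematics and Mathematical Physics*, *7*(6), 1–24.

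Heckerman, D., Chickering, D. M., Meek, C., Rounthwaite, R., Kadie, C. (2000). Dependency networks for inference, collaborative filtering, and data visualization. *Journal of Machine Learning Research*, *1*, 49–75.

Hofbauer, J., Sigmund, K. (1998). *Evolutionary games and population dynamics*. Cambridge: Cambridge University Press.

Kuo, K.-L., Wang, Y. J. (2019). Pseudo-Gibbs sampler for discrete conditional distributions. *Annals of the Institute of Statistical Mathematics*, *71*, 93–105.

Kuo, K.-L., Wang, Y. J. (2023). Iterative conditional replacement algorithm for conditionally specified models. arXiv preprint.

Muré, J. (2019). Optimal compromise between incompatible conditional probability distributions, with application to Objective Bayesian Kriging. *ESAIM: Probability and Statistics*, *23*, 271–309.

Peng, Y., Ding, Z. (2005). Modifying Bayesian networks by probability constraints. In *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence*.

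Smale, S. (1976). On the differential equations of species in competition. *Journal of Mathematical Biology*, *3*, 5–7.

Takabatake, K., Akaho, S. (2026). Reconsidering dependency networks from an information geometry perspective. arXiv:2604.01117.

Vardi, Y., Shepp, L. A., Kaufman, L. (1985). A statistical model for positron emission tomography. *Journal of the American Statistical Association*, *80*, 8–20.
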